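# Game of Coins: A Short Proof of the Reward Design Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Spiegelman, Keidar and Tennenholtz showed that when miners have distinct powers, temporarily raising coin rewards can lead them from any equilibrium to any other, whichever better responses they take. We give a short, self-contained proof under the same assumptions. The proof reads rewards as capacities: conservation of spare capacity keeps the large miners in place, and the power on a single coin measures progress. It applies both to a simplified reward design algorithm and to the stages of the original one.

## 1 Introduction

Miners follow rewards. In the game of Spiegelman, Keidar and Tennenholtz [1], each miner picks one coin, and each coin splits its reward among its miners in proportion to their power. Miners switch coins one at a time, in an arbitrary order, and any switch that raises the mover's payoff is allowed.

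Suppose that a manipulator can raise rewards, wait for the miners to settle, and repeat. Can it decide where every miner ends up? The main result of [1] is that it can, provided that the mining powers are distinct. The obstacle is that one switch may trigger many others, which the manipulator does not control.

The proof in [1] tracks these switches. In each iteration it designates a mover and an anchor, shows that the first step is forced, and carries a five-part invariant through the later steps. It then obtains termination from a lexicographic order on binary vectors. The first stage needs a separate reward rule.

We replace this analysis with a counting argument. Give each coin a *capacity* equal to the power now on it, add a bonus $x$ to the capacity of one coin $b$, and pay rewards in proportion to capacity. A miner then moves only to a coin that has strictly more spare capacity than the miner's power. The total spare capacity is always $x$, so miners of power at least $x$ never move. If $b$ has gained no power when learning stops, the whole bonus is still unused, and any smaller miner outside $b$ would want to take it. Repetition therefore collects all the smaller miners on $b$.

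The paper contains the following:

1. A brief proof of the known fact that better response learning converges, so that nothing is used as a black box (Section 3).
2. A reward design algorithm with one rule for all stages, and a one-lemma proof that, for distinct powers, it leads from any configuration to any other (Sections 4.1 and 4.2).
3. A derivation of the termination theorem for the original algorithm [1, Theorem 2] from the same lemma (Section 4.3).

### 1.1 Related work

The closest work is [1], and we know of no other proof of its reward design theorem. Our comparisons and numbering refer to its arXiv version; of the conference version we have seen only the abstract. We take two ideas from [1]: placing the miners in stages from largest to smallest, and equalizing the revenue per unit of power across coins while giving one coin a bonus. Its invariant also includes bounds on the power of two coins, which anticipate our capacities. Our additions are the count of spare capacity and the use of the stability of the *last* configuration to obtain progress. Together they remove the need to know who moves first or where the small miners go.

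Convergence predates [1]. The game has the same improving moves as selfish load balancing on related machines, with powers as job sizes and rewards as speeds. Lexicographic arguments for load balancing appear in [2, 3], and [3] also gives a weighted potential. We use the familiar device of choosing an extremal step in a cycle (see, e.g., [4]) and the standard link between acyclicity and potentials [5]. We claim no novelty for that part.

Steering players by payments has also been studied in other models, including $k$-implementation [6] and minimum-cost transitions between equilibria [7]. We use no results from these works.

## 2 Model

We use the model of [1]. There are finite nonempty sets $\Pi$ of $n$ miners and $C$ of coins. Miner $p$ has power $m_p>0$. A *configuration* $s$ assigns a coin $s.p$ to each miner $p$, and the power on coin $c$ is
$$M_c(s)=\sum_{p:\,s.p=c}m_p .$$
Under a *reward function* $F:C\to[0,\infty)$, the *revenue per unit* (RPU) of an occupied coin $c$ is $RPU_c(s)=F(c)/M_c(s)$. A miner's RPU is that of its coin, and its payoff is its power times its RPU.

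A *better response step* is a move of one miner to another coin that strictly raises its payoff, or equivalently its RPU. A configuration with no such step is *stable*, or an *equilibrium*. A *better response learning* is any maximal sequence of such steps. If it is finite, it *converges* to its last configuration, which is stable. As in [1], an *ordinal potential* is a function of the configuration that strictly increases in every better response step.

## 3 Better response learning convergence

**Theorem 1.** *For any powers and any reward function, every better response learning converges, and the game has an ordinal potential.*

*Proof.* Suppose that some sequence of better response steps forms a cycle. Choose a step of the cycle in which the mover's RPU before moving is smallest. Let $r$ be this RPU and let $c$ be the coin that the mover leaves.

Some step of the cycle enters $c$. Take the last such step before the chosen one, in cyclic order. Between the two steps $c$ gains no miners, so its RPU just after the entry is at most $r$. The entering miner strictly improved, so its RPU before moving was less than $r$, a contradiction.

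There are finitely many configurations and no cycles, so every learning converges. By acyclicity, the number of configurations from which $s$ is reachable (counting $s$ itself) is an ordinal potential. ∎

**Remark.** We do not need the particular potential of [1, Theorem 1], but its verification can be condensed as follows. Assume positive rewards, fix an order on the coins, and give empty coins RPU $\infty$. Let $list(s)$ consist of the pairs $(RPU_c(s),c)$ in increasing lexicographic order. Suppose a step from coin $c$ to coin $d$ leads from $s$ to $s'$, and let $r=RPU_c(s)$. Only the RPUs of $c$ and $d$ change, with $RPU_c(s')>r$ and $RPU_d(s)>RPU_d(s')>r$. The two lists therefore have the same entries below $(r,c)$, and only $list(s)$ contains $(r,c)$. So the lexicographic rank of the list increases.

## 4 Reward design: moving between equilibria

From now on we assume, as [1] does for this result, that the powers are distinct. We name the miners $p_1,\dots,p_n$ so that their powers satisfy $m_1>\dots>m_n$, and we set $m_0=2m_1$.

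We are given a reward function $F$, an initial configuration $s_0$, and a desired configuration $s_f$. In each *iteration*, the manipulator announces a reward function $H$ with $H(c)\ge F(c)$ for all $c$. An arbitrary better response learning under $H$ then runs from the current configuration, and it converges by Theorem 1. The goal is to reach $s_f$ in finitely many iterations. If $s_f$ is stable under $F$, the miners stay there when $F$ is restored.

### 4.1 Reward design algorithm

For a configuration $s$, a coin $b$, and a *bonus* $x>0$, define the *capacities*
$$
K(c)=\begin{cases}M_c(s)+x & \text{if } c=b,\\ M_c(s) & \text{otherwise.}\end{cases}\tag{1}
$$
For a *scale* $\lambda>0$, define the rewards
$$
H(c)=\begin{cases}\lambda K(c) & \text{if } K(c)>0,\\ \lambda m_n & \text{if } K(c)=0.\end{cases}\tag{2}
$$
Both $K$ and $H$ stay fixed while the miners learn.

**Algorithm 1.** Fix $\lambda>0$ with $\lambda m_n\ge\max_c F(c)$, and set $s\leftarrow s_0$. For $i=1,\dots,n$, run *stage* $i$:

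1. Set $b\leftarrow s_f.p_i$ and $x\leftarrow m_{i-1}$.
2. While one of $p_i,\dots,p_n$ is outside $b$: announce the rewards (2) for the current $s$, let learning converge to some $s'$, and set $s\leftarrow s'$.

### 4.2 Proof

Given a bonus $x$, call a miner $p$ *heavy* if $m_p\ge x$ and *light* otherwise.

**Lemma 1.** *Fix any $s$, $b$, $x>0$ and $\lambda>0$, and let $K$ be as in (1). Let $H$ be a reward function with $H(c)=\lambda K(c)$ when $K(c)>0$, and $H(c)\le\lambda m_n$ when $K(c)=0$. Consider any better response learning under $H$ that starts at $s$ and converges to $s'$. Then:*

1. *No heavy miner moves.*
2. *If some light miner is outside $b$ in $s$, then $M_b(s')>M_b(s)$.*

*Proof.* Call a configuration $t$ *feasible* if $M_c(t)\le K(c)$ for all $c$. The starting configuration $s$ is feasible.

Suppose that, in a feasible configuration $t$, miner $p$ takes a better response step to coin $d$. By feasibility its RPU before the step is at least $\lambda$, so $H(d)>\lambda\,(M_d(t)+m_p)$. This rules out $K(d)=0$, and hence
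$$
m_p<K(d)-M_d(t).\tag{3}
$$
So the next configuration is feasible too, and by induction so is every configuration of the learning. The spare capacities $K(c)-M_c(t)$ are nonnegative and sum to $x$, so (3) also gives $m_p<x$. This proves part 1.

For part 2, suppose that $M_b(s')\le M_b(s)$. By feasibility, the same inequality holds for every other coin. Total power is conserved, so $M_c(s')=M_c(s)$ for all $c$. A light miner $p$ outside $b$ in $s'$ would thus have RPU exactly $\lambda$, while moving to $b$ would give it
$$
\lambda\,\frac{M_b(s)+x}{M_b(s)+m_p}>\lambda .
$$
Since $s'$ is stable, all light miners are on $b$ in $s'$. No heavy miner has moved, so $b$ has all the miners it had in $s$, and at least one more. This contradicts $M_b(s')\le M_b(s)$. ∎

**Theorem 2.** *Suppose that the mining powers are distinct. Let $F$ be any reward function, and let $s_0,s_f$ be any two configurations. Algorithm 1 announces only rewards $H\ge F$. Whichever better response steps the miners take, it ends in $s_f$ after fewer than $2^{n+1}$ iterations.*

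*Proof.* Every positive capacity used by the algorithm is at least $m_n$, so $H(c)\ge\lambda m_n\ge F(c)$ for all $c$.

In stage $i$, the light miners are exactly $p_i,\dots,p_n$. By Lemma 1, only they move, and every iteration strictly increases $M_b$. They have $2^{n-i+1}$ subsets, so $M_b$ takes at most that many values, and the stage ends after fewer than $2^{n-i+1}$ iterations. At that point $p_i$ is on $s_f.p_i$. It is heavy in all later stages, so it never moves again. Summing over the stages gives the bound. ∎

### 4.3 The original algorithm

The proof of the reward design theorem is now complete. Theorem 2 of [1] is phrased as the termination of every stage $i>1$ of the authors' own algorithm, and Lemma 1 gives that statement as well.

Their stage $i>1$ starts with $p_1,\dots,p_{i-1}$ on their final coins. Its goal is to keep them there and bring $p_i,\dots,p_n$ to $b=s_f.p_i$. Until the goal is met, each iteration takes the largest index $k$ with $s.p_k\ne b$ and announces $H=\lambda K$ with bonus $x=m_{k-1}$. The scale $\lambda$ is the largest current RPU, which we read as a maximum over occupied coins with positive rewards. Its value plays no role below.

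**Corollary 1** ([1, Theorem 2]). *For distinct powers and any positive scales, every such stage reaches its goal in finitely many iterations.*

*Proof.* Suppose that $p_1,\dots,p_{i-1}$ are on their final coins and the goal is not yet met. Then $k\ge i$, so $p_1,\dots,p_{i-1}$ are heavy, while $p_k$ is light and outside $b$. By Lemma 1, the iteration leaves $p_1,\dots,p_{i-1}$ in place and strictly increases $M_b$. This can happen only finitely often. ∎

Taken literally, the rule $H=\lambda K$ pays nothing on an empty coin other than $b$, which can violate the requirement $H\ge F$. The second case of (2), together with our choice of $\lambda$, avoids this.

## 5 Discussion

Theorem 2 does not require $s_0$ or $s_f$ to be stable. The manipulator can therefore also reach unstable configurations, a possibility raised in the discussion of [1], although they need not persist once $F$ is restored. The progress measure gives a second bound as well. If the distinct powers are integers, each iteration raises $M_b$ by at least one, so there are at most $n\sum_j m_j$ iterations. Both bounds count reward announcements, not individual moves. We do not know whether a number of iterations polynomial in $n$ always suffices.

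The assumption of distinct powers cannot simply be dropped. Take two miners of equal power and two coins of equal positive reward, so that $(c_1,c_2)$ and $(c_2,c_1)$ are both stable. To get from the first to the second, the miners must at some point share a coin. Under any rewards, if one of them then gains by leaving, so does the other. Learning may always pick the move that restores $(c_1,c_2)$, so no reward design can force the exchange.
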